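# The Expressive Power of Quantum Functional Dependencies: Faithful States, Spectra, and Worst-Case Size Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Uotila and Lu say that a quantum state satisfies a functional dependency from $A$ to $B$ if its marginals on $A$ and on $A\cup B$ have the same nonzero eigenvalues. Their size bounds use this notion only for classical states. We ask what finitely many such dependencies can express when all finite-dimensional states and hidden variables are allowed.

Call a state faithful if it has full rank on the product of its local supports. We prove that a class of faithful states is definable exactly when it contains the pure product states, is closed under local isometries, tensor products and complex conjugation, and is a recursively enumerable union of semialgebraic sets over $\mathbb Q$. Faithfulness cannot be dropped, since dependencies see only the marginal spectra of a pure state. We also characterize the definable conditions on marginal spectra.

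Measuring size by rank, we show that the worst-case size functions of conjunctive queries are exactly the nondecreasing, supermultiplicative, lower semicomputable functions. These results allow dependencies with an empty left side. Without them, the size functions are exactly those that are also superadditive, and the Rényi dichotomy of Uotila and Lu survives but becomes undecidable.

## 1 Introduction

A conjunctive query with $m$ atoms returns at most $N^m$ tuples on relations of size $N$. The best exponent is a fractional edge cover number for join queries [2], and the value of an entropic program in the presence of functional dependencies [3, 4].

Uotila and Lu [1] carried this problem into quantum information theory. They encode tables as density operators and define a functional dependency as an equality of two marginal spectra. They then restrict their optimization to classical states. The resulting Rényi program, of order $\alpha\in(0,1)$, is either at most one or unbounded, and a syntactic condition called head absorption decides which. They also observe that a non-classical state can satisfy a dependency that its dephased version violates, and they point to quantum data as the setting where this might matter.

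In this paper, we determine how much these dependencies can say once the restriction to classical states is removed. They mention no dimension, basis or measurement. Nevertheless, finitely many of them can impose on a faithful multipartite state any enumerable condition that respects their obvious symmetries. The proof uses hidden classical variables to decompose the state into pure states. Dependencies enforce the linear relations among these pure states, and a rigidity argument recovers the state together with its division into parties. Table 1 shows the consequences for size bounds.

| | Classical states | All states | All states, nonempty left sides |
|---|---|---|---|
| Worst-case size | at most $N^m$ | any nondecreasing, supermultiplicative, lower semicomputable function | any such function that is also superadditive |
| Rényi program, $0<\alpha<1$ | $\le1$ or $\infty$, decided by head absorption [1] | any lower semicomputable value in $[0,\infty]$ | $\le 1$ or $\infty$, undecidable |

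*Table 1: The effect of allowing non-classical states.*

Our contributions are the following.

- We characterize the definable classes of faithful states (Theorem 2). In particular, isospectrality of marginals identifies any faithful state with algebraic entries, up to local isometries and products of copies of the state and its conjugate.
- We characterize the definable classes of pure states, and the definable classes given by conditions on marginal spectra (Theorem 3).
- We determine all worst-case size functions (Theorem 4). One query has worst-case size exactly $N!$. For another, the size is always finite but outgrows every computable function.
- We settle when the dichotomy of [1] persists without the restriction to classical states (Theorem 5).

Section 2 fixes the definitions. Section 3 develops a classical tool, and Section 4 proves the main results. We close with a discussion of their limits.

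**Related research.** The quantum marginal problem asks which spectra are compatible in given dimensions [7]. Dimension-free constraints have been studied for Rényi entropies [5] and for ranks [6]. Self-testing identifies states from Bell correlations [16], whereas our constraints refer only to spectra.

For random variables, implication of conditional independence is undecidable [8, 9]. Li [10] defines arithmetically definable distributions from independence, using alternating quantifiers. Chen [11] realizes recursively enumerable cones as linear images of the closed Shannon entropy cone, and obtains noncomputable optima under functional dependencies and independences. We need exact laws, in place of limits of entropy vectors, and only existential quantifiers are available. We know of no earlier characterization of quantum states or of size functions of the present kind.

Several ideas are borrowed. Group labelings and the clash between even and odd characteristic come from [12, 8]. Lemma 6 is modeled on McKenzie's theorem that the multiplicative closure of a first-order spectrum is the spectrum of an identity [13]. Real arithmetic through identities of distributions appears in probabilistic team semantics [14]. Step 2 of Theorem 2 is a variant of the description of linear maps that preserve the spectra of product operators [15].

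## 2 Prerequisites

### 2.1 Quantum functional dependencies

All Hilbert spaces are finite-dimensional, and all random variables take finitely many values. A *state* on a finite set of variables is a density operator on a tensor product with one factor per variable. The dimensions are not fixed. Juxtaposition denotes union, and $\operatorname{spec}\rho_A$ is the multiset of nonzero eigenvalues of the marginal on $A$, with $\operatorname{spec}\rho_\emptyset=\{1\}$. We write $S$ for the von Neumann entropy and $H_\alpha$ for the Rényi entropy, in a fixed base $b>1$.

**Definition 1** ([1]). A state satisfies the *quantum functional dependency* $A\Rightarrow B$ if $\operatorname{spec}\rho_{AB}=\operatorname{spec}\rho_A$. Here $A$ and $B$ are sets of variables, and $A$ may be empty unless we say otherwise.

**Definition 2.** A class $\mathcal S$ of states on $V$ is *definable* if there is a finite set $\mathcal F$ of dependencies on a finite superset of $V$ such that $\mathcal S$ is the class of $V$-marginals of the states satisfying $\mathcal F$. Variables in $V$ are *visible*, and the others are *hidden*.

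We identify states that differ by local isometries, and joint laws that differ by renaming the values of each variable. Products are formed variable by variable. The *trivial* state is the pure product state, and in the trivial law every variable is constant.

**Definition 3.** A class of states or laws is *multiplicative* if it contains the trivial object and is closed under tensor products. It is *enumerable* if an algorithm lists semialgebraic sets over $\mathbb Q$, each consisting of density matrices or probability arrays of one format, whose points represent exactly the members of the class. We write $\langle\mathcal C\rangle$ for the class of finite products of members of $\mathcal C$, including the empty product.

**Lemma 1.** *Every definable class is enumerable, multiplicative and closed under complex conjugation.*

*Proof.* Spectra multiply under products and are unchanged by conjugation. For fixed dimensions, $A\Rightarrow B$ is equivalent to finitely many equations $\operatorname{Tr}\rho_{AB}^j=\operatorname{Tr}\rho_A^j$. Now list all dimensions and apply (K1) below. ∎

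### 2.2 Conjunctive queries

A query is a rule $Q=R_0(u_0)\leftarrow R_1(u_1)\wedge\dots\wedge R_m(u_m)$ with distinct relation symbols and nonempty variable lists, together with a finite set $\mathcal F$ of dependencies. Every head variable occurs in the body, and the variables of each dependency lie in one body atom.

**Definition 4.** The *size function* and the *Rényi value* of $Q$ are
$$F_Q(N)=\sup\{\operatorname{rank}\rho_{u_0}:\ \rho\text{ satisfies }\mathcal F,\ \operatorname{rank}\rho_{u_j}\le N\text{ for }1\le j\le m\},$$
$$g_\alpha(Q)=\sup\{H_\alpha(\rho_{u_0}):\ \rho\text{ satisfies }\mathcal F,\ H_\alpha(\rho_{u_j})\le1\text{ for }1\le j\le m\}.$$

For a classical state, these ranks are the sizes of projections of a table. Restricted to classical states, $F_Q$ is therefore the usual worst-case output size, and $g_\alpha$ with $0<\alpha<1$ is the value of the program in [1].

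**Example 1.** Consider $R_0(Y)\leftarrow R_1(X)\wedge R_2(X,Y,E)$ without dependencies. The classical worst-case size is $N$. In contrast, $F_Q(1)=\infty$, because $Y$ and $E$ may share a pure state of any Schmidt rank. We will see that adding variables and dependencies to $R_2$ produces a very wide range of behaviour between these extremes.

### 2.3 Known results

We use the following facts.

- **(K1)** A set defined by a first-order formula over the ordered field of reals, with rational coefficients, is semialgebraic over $\mathbb Q$, and a description can be computed [21].
- **(K2)** An isomorphism-closed class of finite structures in NP is defined by an existential second-order sentence. The sentence can be computed from a machine and a polynomial time bound [19].
- **(K3)** If $S(AC)+S(BC)=S(C)+S(ABC)$ for disjoint $A,B,C$, then $\rho_{AB}$ is separable [17].
- **(K4)** Let $J$ be a real-linear map between spaces of Hermitian matrices with $J(I)=I$ and $J(M^2)=J(M)^2$. Then $I=E^++E^-$ for two projections in the centre of the algebra generated by the range of $J$, such that $M\mapsto E^+J(M)$ and $M\mapsto E^-J(M^T)$ extend to $*$-homomorphisms [18].

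## 3 Classical laws with hidden variables

A *CI system* is a finite set of conditional independence statements $X\perp Y\mid Z$ between tuples of random variables, which may overlap. We write $X\to Y$ for $Y\perp Y\mid X$, which says that $Y$ is a function of $X$. We write $X\equiv Y\mid Z$ for the pair $ZX\to Y$ and $ZY\to X$. A property is *CI-definable* if it holds exactly when hidden variables can be added so that a given CI system holds.

This section shows that $\langle\mathcal C\rangle$ is CI-definable for every enumerable class $\mathcal C$ of laws. Three observations are used throughout.

1. CI-definable properties can be conjoined, by sampling their hidden variables independently given the others.
2. Such a property can be imposed conditionally on every value of $Z$, by adding $Z$ to all conditioning sets.
3. A product law satisfies a CI statement exactly when every factor does, because conditional mutual information is additive and nonnegative.

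### 3.1 Addition and multiplication

A triple is *Latin* if its members are pairwise independent and any two determine the third. They are then uniform on sets of equal size. A *frame* consists of mutually independent $U_1,U_2,U_3$ and of $U_{12},U_{13},U_{23},U_{123}$ such that the six triples $(U_i,U_j,U_{ij})$ and $(U_i,U_{jl},U_{123})$, with distinct $i,j,l$, are Latin.

By [8, Propositions 5, 6 and 12], frames are exactly the following configurations, up to renaming: $U_1,U_2,U_3$ are independent and uniform on a finite abelian group $\mathbb A$, and the other four variables are the indicated sums. A frame is *even* if $U_{12}U_{13}\to U_{23}$, which holds exactly when $\mathbb A\cong\mathbb F_2^k$. It is *odd* if $U_{12}U_{13}U_{23}\to U_1$, which holds exactly when $|\mathbb A|$ is odd.

In an *additive system*, some variables are declared additive. Their sums may occur in CI statements, and they may be required to be uniform on $\mathbb A$. The system holds if, for some $\mathbb A=\mathbb F_2^k$, the values of the additive variables can be renamed injectively into $\mathbb A$ so that all statements are true.

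**Lemma 2.** *Properties defined by additive systems are CI-definable.*

*Proof.* Give each sum its own additive variable. It suffices to enforce equations $G_1+G_2=G_3$ up to constants, since constants affect neither CI statements nor uniformity. Let $\Omega$ be the tuple of all variables. Take an even frame independent of $\Omega$, and put $(U,U',U'')=(U_1,U_2,U_{12})$.

For each additive $G$, introduce $P,P',P''$, each independent of $G$. Require $P\equiv U$, $P'\equiv U'$ and $P''\equiv U''$ given $G$, together with
$$PP'\to U'',\qquad PP''\to U',\qquad PU\to G.$$
The choice $(P,P',P'')=(U+G,U'+G,U''+G)$ satisfies these conditions.

Conversely, given $G=g$ we have $U=\phi_g(P)$ and $U'=\phi_g'(P')$, for bijections from the ranges of $P$ and $P'$ onto $\mathbb A$. Every pair of values of $(P,P')$ occurs with every $g$. Thus $PP'\to U''$ makes $\phi_g(p)+\phi'_g(p')$ independent of $g$. For a fixed $g_0$, the differences $\phi_g-\phi_{g_0}$ and $\phi'_g-\phi'_{g_0}$ are therefore the same constant $\lambda(g)$. The same argument applies to $P,P''$, and $PU\to G$ makes $\lambda$ injective. After renaming, we have the choice displayed above.

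Now $G$ is uniform on $\mathbb A$ exactly when $P\perp U$. Moreover, $P_1+P_2'+P_3''=G_1+G_2+G_3$, and $(P_1,P_2')$ is independent of $\Omega$. Hence $P_1P_2'\to P_3''$ holds exactly when this sum is constant. ∎

Let $\mathrm{AND}(D,C,W)$ be the following additive system, with hidden additive variables $T,E_1,E_2$.

- (a) $D,C,T$ are mutually independent and uniform on $\mathbb A$, and $(D,C)\to W$, $(D,T)\to E_1$, $(C,T)\to E_2$.
- (b) $(D,C+T)\to W+E_1$ and $(C,D+T)\to W+E_2$.
- (c) $(D+C,T)\to E_1+E_2$ and $(D+T,C+T)\to W+E_1+E_2+T$.
- (d) $W\perp W+C\mid D$.

**Lemma 3.** *The system holds for the coordinatewise product $W=D\cdot C$ of independent uniform vectors in $\mathbb F_2^k$. Conversely, whenever it holds, $\mathbb A$ has a multiplication making it the ring $\mathbb F_2^k$, and $W=(D+\ell)\cdot C+f(D)$ for an element $\ell$ and a function $f$.*

*Proof.* For the first claim take $E_1=D\cdot T$ and $E_2=C\cdot T$, and use $T\cdot T=T$.

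For the converse, (b) gives $W(d,c+t)+W(d,c)=E_1(d,t)+E_1(d,0)$ and the symmetric identity. So $W$ is affine in each argument, and
$$\begin{aligned}W(d,c)&=\beta(d,c)+Lc+L'd+w,\\E_1(d,t)&=\beta(d,t)+Lt+g_1(d),\\E_2(c,t)&=\beta(t,c)+L't+g_2(c),\end{aligned}$$
with $\beta$ bilinear and $L,L'$ linear. The first part of (c), at $T=0$, shows that $g_1(t)+g_2(t)$ is constant. Comparing $(D,C,T)=(t,t,t)$ with $(0,0,0)$ in the second part gives $\beta(t,t)=t$. Polarizing this identity shows that $\beta$ is symmetric.

Put $b_d=\beta(d,\cdot)$ and $e_d=b_d+L$. By (d), the vectors $e_dC$ and $(1+e_d)C$ are independent, and their sum is $C$. The sizes of the two images therefore multiply to $|\mathbb A|$. Hence the images are complementary and $e_d^2=e_d$. It follows that $L^2=L$ and
$$b_d^2=b_d+Lb_d+b_dL.$$
The right side is additive in $d$, so the maps $b_d$ commute with each other. Together with symmetry, this makes $\beta$ associative. Thus $\mathbb A$ is a finite Boolean ring, and is isomorphic to $\mathbb F_2^k$. Finally, $b_d^2=b_d$ shows that $L$ commutes with every $b_d$. So $L$ is multiplication by $\ell=L1$. ∎

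### 3.2 Disjunctions and products

A *fair bit* is a variable that is uniform on two values.

**Lemma 4.** *There is a CI-definable property $\mathrm{Guard}(C;X)$ that forces $X$ to be constant whenever $C$ is constant. It holds if both are constant, and also if $C$ is a fair bit independent of $X$.*

*Proof.* Write $X\preceq U$ if some $P$ satisfies $P\perp X$, $UX\to P$ and $UP\to X$. If $U$ is constant, this forces first $P$ and then $X$ to be constant. It holds, with $P=U+X$, if $U$ is independent of $X$ and uniform on a cyclic group with at least as many elements as $X$ has values.

Let Guard assert that there are $G,G',E$ such that $G$ belongs to an even frame, $G'$ belongs to an odd frame, and
$$G\equiv G'\mid E,\qquad E\preceq C,\qquad X\preceq G.$$
If $C$ is constant, so is $E$. Then $G$ and $G'$ have the same number of values, which is both odd and a power of two. Hence $G$ and $X$ are constant.

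If $C$ is a fair bit independent of $X$, choose a large power of two $n$. Let $\theta$ be uniform on $\{0,\dots,n(n+1)-1\}$ and independent of $(C,X)$. Take $G=\lfloor\theta/(n+1)\rfloor$, $G'=\lfloor\theta/n\rfloor$ and $E=G'-G\in\{0,1\}$. ∎

An *extended system* may contain two further kinds of statement. $\mathrm{Bit}(K)$ says that $K$ is a fair bit. $\mathrm{Or}(X_1,\dots,X_r\mid Z)$ says that, given any value of $Z$, at least one $X_i$ is constant.

**Lemma 5.** *Let $\mathcal C$ be defined by an extended system. There is a CI system $\Phi$ with a hidden variable $C$ such that:*

1. *the visible laws of the models in which $C$ is a fair bit are exactly the members of $\mathcal C$;*
2. *in every model in which $C$ is constant, the visible law is trivial.*

*Proof.* Replace $\mathrm{Bit}(K)$ by a Latin triple $(K,C,K')$ with $K'$ new. Replace $\mathrm{Or}(X_1,\dots,X_r\mid Z)$ by $C\perp Z$ and the following conditions, imposed given $Z$: there are mutually independent $C_1,\dots,C_r$ with $C\equiv C_1\cdots C_r$, and $\mathrm{Guard}((C_j)_{j\ne i};X_i)$ holds for every $i$. Finally, add $\mathrm{Guard}(C;X)$ for each visible $X$, which gives (2).

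Suppose $C$ is a fair bit. Given $Z$, exactly one $C_i$ is nonconstant, and its guard makes $X_i$ constant. Conversely, given a model of the extended system, take $C$ independent of everything. For each value of $Z$, choose an $i$ with $X_i$ constant, put $C_i=C$, and let the other $C_j$ be constant. ∎

CI statements cannot force $C$ to be a single bit. The next proof shows that they can force the whole model to split along the bits of $C$.

**Lemma 6.** *If $\mathcal C$ is defined by an extended system, then $\langle\mathcal C\rangle$ is CI-definable.*

*Proof.* Take $\Phi$ and $C$ from Lemma 5, and let $\Omega$ be the tuple of variables of $\Phi$. Declare $C$ additive and add additive variables $D,D',W,W'$. For every variable $G$ of $\Phi$, add four variables $G_{ij}$ with $i,j\in\{0,1\}$. Impose $\Phi$ and the following conditions.

- (i) $\mathrm{AND}(D,C,W)$ and $\mathrm{AND}(D',C,W')$ hold, $(D+D',C)\to W+W'$, and $D,D',\Omega$ are mutually independent.
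- (ii) Given $DD'$, we have $G\equiv G_{00}G_{01}G_{10}G_{11}$ for every $G$, and the four tuples $\Omega_{ij}=(G_{ij})_G$ are mutually independent.
- (iii) Given $DD'$, we have $C_{10}C_{11}\equiv W$, $C_{00}C_{01}\equiv W+C$, $C_{01}C_{11}\equiv W'$ and $C_{00}C_{10}\equiv W'+C$.
- (iv) For every visible $X$ there are $X',X''$ with $DX\to X'$ and $D'X\to X''$. Given $DD'$, they satisfy $X'\equiv X_{10}X_{11}$ and $X''\equiv X_{01}X_{11}$.

Consider a product of $k$ models of $\Phi$, in each of which $C$ is a fair bit. Choose $D,D'$ uniformly and independently in $\mathbb F_2^k$. Let $G_{ij}$ be the restriction of $G$ to the coordinates $t$ with $D_t=i$ and $D'_t=j$. Then (i)–(iv) can all be met, so every law in $\langle\mathcal C\rangle$ occurs.

Conversely, consider any model. Lemma 3 gives two multiplications on $\mathbb A$. Setting $D=D'$ in $(D+D',C)\to W+W'$ shows that they coincide. Translate $D$ and $D'$ to remove the two constants $\ell$, and identify elements of $\mathbb A=\mathbb F_2^k$ with subsets of $[k]$.

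Fix values $d,d'$. By (i) and (ii), the law of $\Omega$ is the product of the conditional laws of the four $\Omega_{ij}$, so each of these is a model of $\Phi$. Let $\pi_{ij}$ be its visible law. By (iii), $C_{ij}$ depends only on the coordinates of $C$ where $d$ equals $i$, and only on those where $d'$ equals $j$. It therefore depends only on the coordinates where both hold. The four pieces together determine $C$, so $C_{ij}$ is equivalent to the restriction of $C$ to those coordinates.

Let $\mu(d)$ be the joint law of the $X'$ given $D=d$, and let $\nu(d')$ be that of the $X''$ given $D'=d'$. By (i) and (iv),
$$\mu(d)=\pi_{10}\otimes\pi_{11},\qquad \nu(d')=\pi_{01}\otimes\pi_{11}.$$
For $d=d'=\emptyset$, Lemma 5 shows that both laws are trivial. For $d=[t]$ and $d'=[t-1]$, the piece $C_{01}$ is constant and $C_{10}$ is a fair bit. Hence $\mu([t])$ is the product of $\nu([t-1])$ and a member of $\mathcal C$. The same holds with $\mu$ and $\nu$ exchanged. By induction, $\mu([k])\in\langle\mathcal C\rangle$. Taking $d=d'=[k]$ shows that $\mu([k])$ is the visible law. ∎

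### 3.3 Enumerable classes

A *labeled system* has variables with values in one common finite set. It consists of CI statements, Bit statements, and a Boolean combination $\theta$ of equalities between variables, which must hold almost surely.

**Lemma 7.** *A class defined by a labeled system is defined by an extended system.*

*Proof.* Let $\omega=(X_1,\dots,X_r)$ list the variables. Keep the CI and Bit statements. Add mutually independent fair bits $K=(K_1,\dots,K_r)$, independent of $\omega$. For each $j$, impose $\mathrm{AND}(K_j,C_j,W_j)$ and $\bar W_j\equiv W_j+C_j$, together with
$$\mathrm{Or}(\bar W_j,M_j^0\mid K_j),\qquad \mathrm{Or}(W_j,M_j^1\mid K_j).$$
By Lemma 3, the values of $K_j$ can be named so that $M_j^a$ is constant on the event $K_j=a$. For a face $\varphi$ of the cube $\{0,1\}^r$, let $M_\varphi$ be the tuple of those $M_j^a$ for which coordinate $j$ equals $a$ throughout $\varphi$. It is constant on the event $K\in\varphi$.

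Add a variable $N$ with $\omega K\to N$ and $N\equiv X_i\mid M_{\{e_i\}}$ for every $i$, where $e_i$ is the $i$th unit vector. We may then rename the values of $X_i$ injectively so that $X_i=N(\omega,e_i)$.

For $i<j$, consider the edges $\varphi=\{e_i,e_i+e_j\}$ and $\varphi'=\{e_i+e_j,e_j\}$. Require $\omega M_\varphi\to N$, so that $N(\omega,e_i+e_j)=X_i$. Write $\theta$ in conjunctive normal form, and give each literal $\lambda$ a variable $Q_\lambda$. Require
$$\omega M_{\varphi'}Q_\lambda\to N\quad\text{if $\lambda$ is }X_i=X_j,\qquad \omega M_{\varphi'}Q_\lambda N\to K_i\quad\text{if $\lambda$ is }X_i\ne X_j.$$
If $Q_\lambda$ is constant given a value of $\omega$, then $\lambda$ is true at that value. So imposing $\mathrm{Or}((Q_\lambda)_{\lambda\in\gamma}\mid\omega)$ for each clause $\gamma$ enforces $\theta$.

Conversely, start from a model of the labeled system. Let $M_j^a$ be blank if $K_j=a$, and equal to $(\omega,K)$ otherwise. Let $N=X_i$ for the first $i$ with $K_i=1$, and $N=X_1$ if $K=0$. Let $Q_\lambda$ be blank if $\lambda$ is true, and equal to $K$ otherwise. All the conditions then hold. ∎

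**Lemma 8.** *Every enumerable class $\mathcal C$ of laws of $(X_1,\dots,X_n)$ is defined by a labeled system.*

*Proof.* *Step 1: arithmetic instances.* An *instance* is a finite structure with universe $\mathcal U$, unary relations Zero, One and Out, ternary relations Mul and Avg, and unary functions $f_1,\dots,f_n$. A *solution* is a map $x:\mathcal U\to[0,1]$ with $x_i=0$ on Zero, $x_i=1$ on One, $x_ix_j=x_l$ on Mul, and $(x_i+x_j)/2=x_l$ on Avg.

Each listed semialgebraic set of arrays $p$ is the projection of the real zero set of an integer polynomial. Bound the auxiliary coordinates by $1,2,3,\dots$ in turn and rescale them. The set becomes an effective union of sets
$$\{p:\ f(p,z)=g(p,z)\text{ for some }z\in[0,1]^s\},$$
where $f$ and $g$ have nonnegative integer coefficients. After division by a large power of two, both sides can be computed from $0,1,p,z$ by products and averages. Their equality is itself an Avg constraint.

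Let Out consist of the cells of the array, and let $f_t$ name the $t$th coordinate of a cell. We obtain a computable list of instances whose solutions are probability vectors on Out. The class $\mathcal C$ consists exactly of the laws of $(f_1(X),\dots,f_n(X))$, with $X$ distributed on Out according to such a solution.

*Step 2: one sentence.* Accept a structure of size $u$ if it is isomorphic to an instance printed within $u$ steps, padded with elements that occur in no relation and are fixed by the $f_t$. This class is in NP. By (K2) and Skolemization, it consists of the reducts of the finite models of a sentence $\forall i_1\dots i_r\,\psi$ over a larger vocabulary, with $\psi$ quantifier-free and $r\ge3$. We may assume that each relation and function symbol is applied only to tuples of distinct variables. To arrange this, replace arguments by new universally quantified variables, guarded by equalities.

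*Step 3: the labeled system.* Take two distinct constant variables $\mathbf0,\mathbf1$. The indicator $[\chi]$ of a Boolean combination $\chi$ of equalities is then available as a variable. So is equality in distribution $Y\approx Y'$ of tuples. To express it, choose between $Y$ and $Y'$ by an independent fair bit, and require the result to be independent of that bit.

Take mutually independent $I_0,\dots,I_r$ with $I_a\approx I_0$ and $[I_0=I_1]\perp I_1$. They are uniform on a common set $\mathcal U$. For each symbol $h$ and each tuple $\mathbf j$ of distinct indices in $[r]$ of the right length, take a variable $h[\mathbf j]$. Require
$$I_{\mathbf j}\to h[\mathbf j],\qquad (I_{\mathbf j},h[\mathbf j])\approx(I_{\mathbf j'},h[\mathbf j'])$$
for all such $\mathbf j,\mathbf j'$. These variables evaluate one function. For a relation symbol, require its values to be $\mathbf0$ or $\mathbf1$. For a function symbol, require $[h[\mathbf j]=I_0]\approx[I_1=I_0]$, which puts its values in $\mathcal U$. Requiring $\psi$ almost surely now says exactly that we have a model of the sentence.

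Add indicators $B_1,B_2,B_3$, a fair indicator $K$, and a variable $X$. Require the three pairs $(I_a,B_a)$ to be equal in distribution. Require these pairs, $K$ and $X$ to be mutually independent. Put $x_i=\Pr[B_1=\mathbf1\mid I_1=i]$ and $I=(I_1,I_2,I_3)$. For each relation $R$ of the instance, evaluated at $I_1$ or at $I$, require
$$(I,[R\wedge\chi])\approx(I,[R\wedge\chi']),$$
with the following events.

| $R$ | Zero | One | Mul | Avg | Out |
|---|---|---|---|---|---|
| $\chi$ | $B_1$ | $B_1$ | $B_1\wedge B_2$ | $B_1$ if $K$, else $B_2$ | $B_1$ |
| $\chi'$ | false | true | $B_3$ | $B_3$ | $X=I_1$ |

These conditions say that $x$ is a solution and that $\Pr[X=i]=x_i$ on Out. Finally, require $X\to X_t$, and require $X_t=f_t[1]$ whenever $X=I_1$. This gives $X_t=f_t(X)$. Conversely, every solution of a listed instance gives a model of these conditions. ∎

Lemmas 6–8 are effective, and together they give our classical tool.

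**Theorem 1.** *For every enumerable class $\mathcal C$ of laws, a CI system defining $\langle\mathcal C\rangle$ can be computed from an algorithm that enumerates $\mathcal C$.*

## 4 States and size bounds under quantum dependencies

### 4.1 Connecting classical statements to quantum dependencies

Call a variable $X$ a *register* if it has two hidden variables $X',X''$ of its own, subject to
$$X\Rightarrow X',\quad X'\Rightarrow X,\quad X''\Rightarrow X,\quad X''\Rightarrow X',\quad X''\Rightarrow XX'.$$
These copies occur in no other dependency.

**Lemma 9.** *A state extends to one satisfying these dependencies exactly when, in suitable bases of the registers, it has the form*
$$\sum_\omega p(\omega)\,|\omega\rangle\langle\omega|\otimes\rho^\omega,\tag{1}$$
*where $\omega$ ranges over tuples of register values.*

*Proof.* For a state of this form, let $X'$ and $X''$ be classical copies of $X$.

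Conversely, the last three dependencies and (K3) make $\rho_{XX'}$ separable. Write it as $\sum_iq_i|a_ib_i\rangle\langle a_ib_i|$, with unit vectors and $q_i>0$. Put $s_{ij}=|\langle a_i|a_j\rangle|^2$ and $t_{ij}=|\langle b_i|b_j\rangle|^2$. The first two dependencies equate three purities:
$$\sum q_iq_js_{ij}=\sum q_iq_js_{ij}t_{ij}=\sum q_iq_jt_{ij}.$$
Hence $s_{ij}=t_{ij}\in\{0,1\}$. So $\rho_{XX'}$ is supported on the span of vectors $|x\rangle|x\rangle$, for orthonormal families in $X$ and $X'$. Tracing $X'$ out of the whole state removes all terms that are off-diagonal in $X$. Apply this to every register. ∎

For a state (1), let $X,Z$ be sets of registers and let $Y$ be any set of variables. We write $Y\perp X\mid Z$ if the conditional state of $Y$ given values $(z,x)$ does not depend on $x$. Equivalently, $S(ZXY)-S(ZY)=S(ZX)-S(Z)$. When $Y$ consists of registers, this is ordinary conditional independence.

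**Lemma 10.** *Let $P,P'$ be new hidden variables.*

1. *The dependencies $Z\Rightarrow PP'$, $ZP\Rightarrow P'X$ and $ZYP\Rightarrow P'X$ can be satisfied exactly when $Y\perp X\mid Z$.*
2. *The dependencies $\emptyset\Rightarrow PP'$, $P\Rightarrow P'A$ and $P\Rightarrow P'B$ can be satisfied exactly when $\operatorname{spec}\rho_A=\operatorname{spec}\rho_B$.*

*Proof.* (1) The first dependency makes $PP'$ pure given each $z$, and therefore conditionally uncorrelated with everything else. With $s=S(ZP)-S(Z)$, the other two give $S(Z)+s=S(ZX)$ and $S(ZY)+s=S(ZXY)$, as required.

Conversely, for each $z$ attach the pure state $\sum_x\sqrt{p(x\mid z)}\,|x\rangle|x\rangle$ on $PP'$. The first two dependencies hold. In the third, both spectra consist of the products of $p(z)p(x\mid z)$ with the eigenvalues of the state of $Y$ given $z$.

(2) Since $PP'$ is pure, the last two dependencies say that $\rho_P$ has the spectrum of both $\rho_A$ and $\rho_B$. Any spectrum can be realized by a suitable pure state on $PP'$. ∎

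These extensions do not interfere with each other, since we may attach all pairs $PP'$ first and copy the registers last. Thus, by Theorem 1, dependencies can force the joint law of some registers to range over exactly $\langle\mathcal C\rangle$, for any enumerable $\mathcal C$.

### 4.2 Definable classes of states

**Definition 5.** A state on $V$ is *faithful* if $\operatorname{supp}\rho=\bigotimes_{v\in V}\operatorname{supp}\rho_v$.

We can now prove the first main result. A visible state cannot be copied, so it cannot be split into factors as in Lemma 6. Its product structure has to be inferred from the registers.

**Theorem 2.** *A class $\mathcal S$ of faithful states on $V$ is definable if and only if it is enumerable, multiplicative and closed under complex conjugation.*

*Proof.* Necessity is Lemma 1. For sufficiency, represent each $\sigma\in\mathcal S$ as a positive definite matrix on $\mathcal L=\bigotimes_v\mathbb C^{d_v}$.

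A *grid vector* is a vector whose coordinates have real and imaginary parts in $\{0,1,2,3,4\}$. A *grid state* is the projection onto a nonzero grid vector. A polynomial of degree at most four in each real coordinate vanishes identically if it vanishes on the grid. In particular, the grid states span the Hermitian matrices.

*Test laws.* Let $T$ range over $V$ and its singleton subsets. A *test law* for $\sigma$ is a law of variables $X,O,(Z_T,C_T)_T,(N_v)_v$ for which there are distinct pure states $\pi_x$, one for each value of $X$, with the following properties.

- (T1) The $\pi_x$ include all grid states, and $\sigma=\sum_xp(x)\pi_x$, where $p(x)=\Pr[X=x]>0$.
- (T2) $O=*$ if $\pi_X$ is a standard basis state, and $O=X$ otherwise.
- (T3) $Z_T\in\{*,X\}$ with $\Pr[Z_T=*\mid X]=1/2$, and $C_T$ is constant on the event $Z_T\ne*$. Let $q_c$ be the law of $X$ given $Z_T=*$ and $C_T=c$. The vectors $q_c-p$ span
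$$\mathrm{Rel}_T=\Big\{r:\ \sum_xr_x(\pi_x)_T=0\Big\}.$$
- (T4) The probabilities of $N_v$ form $\operatorname{spec}\sigma_v$.

Test laws exist. For (T1), subtract a small multiple of every grid state from the positive definite matrix $\sigma$, and diagonalize the remainder. For (T3), every $r\in\mathrm{Rel}_T$ has sum zero. We can therefore let $C_T$ choose uniformly among the laws $p\pm\varepsilon r$, with $r$ running through a basis of $\mathrm{Rel}_T$. If $\mathrm{Rel}_T=0$, let $C_T$ be constant.

By (K1), the class $\mathcal C$ of all test laws for members of $\mathcal S$ is enumerable. Use registers to force a law in $\langle\mathcal C\rangle$. Using Lemma 10, add the conditions
$$X\Rightarrow V,\qquad OV\Rightarrow X,\qquad T\perp C_T\mid Z_T,\qquad \operatorname{spec}\rho_v=\operatorname{spec}\rho_{N_v}.\tag{2}$$

Every $\sigma\in\mathcal S$ occurs as the visible marginal. Indeed, give the registers a test law for $\sigma$, and put $V$ in the state $\pi_x$ when $X=x$. The first condition in (2) holds by purity. The second holds because the standard basis states are orthogonal. The last two follow from (T3) and (T4).

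Conversely, consider any state satisfying the dependencies, and let $\rho$ be its marginal on $V$. The law of the registers is a product of $k$ test laws, for states $\sigma^1,\dots,\sigma^k\in\mathcal S$ on spaces $\mathcal L^t=\bigotimes_v\mathcal L_v^t$. If $k=0$, every $\rho_v$ is pure and $\rho$ is trivial. So assume $k\ge1$. By $X\Rightarrow V$, the state of $V$ given $X=x=(x_1,\dots,x_k)$ is a pure state $\phi_x$. It is therefore unchanged by conditioning on further registers.

*Step 1: the states $\phi_x$ come from a linear map.* Fix $t$ and all $x_s$ with $s\neq t$. Condition on the value of $Z_T$ that is $*$ in coordinate $t$ and $x_s$ in every other coordinate $s$. By (2), the operator $\sum_{x_t}q_c(x_t)(\phi_x)_T$ does not depend on $c$. Since $p$ is an average of the $q_c$, condition (T3) gives
$$\sum_{x_t}r_{x_t}(\phi_x)_T=0\qquad\text{for all }r\in\mathrm{Rel}^t_T.$$
This holds in every coordinate. Hence there is a real-linear map $\Lambda_T$ on Hermitian operators with
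$$\Lambda_T\Big(\bigotimes_t(\pi^t_{x_t})_T\Big)=(\phi_x)_T.$$
Write $\Lambda=\Lambda_V$. Then
$$\rho=\Lambda\Big(\bigotimes_t\sigma^t\Big),\qquad \operatorname{Tr}_{V\setminus v}\circ\,\Lambda=\Lambda_{\{v\}}\circ\operatorname{Tr}_{V\setminus v}.\tag{3}$$

*Step 2: the linear map is an isometry up to transposes.* For vectors $u_t\in\mathcal L^t$, put $G=\Lambda(\bigotimes_t|u_t\rangle\langle u_t|)$ and $\kappa=\prod_t\|u_t\|^2$. The identities $G^2=\kappa G$ and $\operatorname{Tr}G=\kappa$ hold when all $u_t$ are grid vectors. They have degree at most four in each real coordinate, so they hold everywhere. Thus $\Lambda$ sends every product $\bigotimes_t\pi^t$ of pure states to a pure state.

By $OV\Rightarrow X$, the conditional entropy of $X$ given $OV$ is zero. Conditioning on $O=(*,\dots,*)$ shows that the images of the standard basis states are mutually orthogonal. Hence $\Pi=\Lambda(I)$ is a projection of rank $n=\prod_t\dim\mathcal L^t$.

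Now choose any orthonormal basis in each $\mathcal L^t$. The images of the $n$ product basis states are projections whose sum is $\Pi$, so they too are mutually orthogonal. Define
$$J_t(M)=\Lambda(I\otimes\dots\otimes M\otimes\dots\otimes I),$$
with $M$ in position $t$. Taking the bases to be eigenbases of Hermitian matrices $M_1,\dots,M_k$, we find that the operators $J_t(M_t)$ commute and satisfy
$$J_t(M_t^2)=J_t(M_t)^2,\qquad \Lambda\Big(\bigotimes_tM_t\Big)=\prod_tJ_t(M_t).$$

Apply (K4) to each $J_t$ on the range of $\Pi$. The resulting projections $E_t^\pm$ commute with each other and with the range of every $J_s$. Choose signs such that $E=\prod_tE_t^{\pm}$ is nonzero. The range of $E$ carries a unital representation of the algebra $\bigotimes_t\operatorname{End}(\mathcal L^t)$, so its dimension is at least $n$. Therefore $E=\Pi$, and this representation is unitarily equivalent to the defining one. We obtain an isometry $U$ with
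$$\Lambda\Big(\bigotimes_tM_t\Big)=U\Big(\bigotimes_t\tau_t(M_t)\Big)U^\dagger,\tag{4}$$
where each $\tau_t$ is the identity or the transpose on the whole of $\mathcal L^t$.

*Step 3: the isometry is local.* Put $\mathcal L_v=\bigotimes_t\mathcal L_v^t$ and $\mathcal H_v=\operatorname{supp}\rho_v$. By (T4) and (2), these spaces have equal dimension. By (3) and (4), $\rho$ has rank $n=\prod_v\dim\mathcal H_v$. So $U$ is a unitary from $\bigotimes_v\mathcal L_v$ onto $\bigotimes_v\mathcal H_v$.

Transposition commutes with partial traces. Thus (3) shows that $\operatorname{Tr}_{V\setminus v}(UMU^\dagger)$ depends only on $\operatorname{Tr}_{V\setminus v}M$. Dually,
$$U^\dagger\big(\operatorname{End}(\mathcal H_v)\otimes I\big)U\subseteq\operatorname{End}(\mathcal L_v)\otimes I.$$
A unital $*$-homomorphism between full matrix algebras of equal size is conjugation by a unitary. Call this unitary $U_v$. Then $U$ and $\bigotimes_vU_v$ induce the same conjugation, so they agree up to a phase.

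Hence $\rho$ is locally isometric to $\bigotimes_t\tau_t(\sigma^t)$. Each factor is $\sigma^t$ or its complex conjugate, so $\rho\in\mathcal S$. ∎

**Example 2.** Let $\sigma$ be faithful with algebraic entries. By Theorem 2, there is a finite set of dependencies whose visible marginals are exactly the states $\sigma^{\otimes i}\otimes\bar\sigma^{\otimes j}$ with $i,j\ge0$. By Lemma 1, no smaller definable class contains $\sigma$.

Likewise, the faithful bipartite states that are entangled or trivial satisfy the conditions of the theorem. So one finite set of dependencies recognizes this class in all dimensions.

Call a class *spectral* if membership depends only on the tuple $(\operatorname{spec}\rho_A)_{A\subseteq V}$.

**Theorem 3.** *A spectral class is definable if and only if it is enumerable and multiplicative. A class of pure states is definable if and only if it is spectral, enumerable and multiplicative.*

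*Proof.* Let $\mathcal S$ be spectral, enumerable and multiplicative. Let $\mathcal C$ consist of the laws of $(N_A)_{A\subseteq V}$ for which some $\sigma\in\mathcal S$ has $\operatorname{spec}\sigma_A$ equal to the probabilities of $N_A$ for every $A$. This class is enumerable and multiplicative. Force the registers to have a law in $\mathcal C$, and require $\operatorname{spec}\rho_A=\operatorname{spec}\rho_{N_A}$ for every $A$. Every visible marginal then lies in $\mathcal S$. Every member of $\mathcal S$ occurs, with the registers independent of $V$. Necessity is Lemma 1.

Every extension of a pure state $\rho$ has the form $\rho\otimes\rho'$. Replacing $\rho$ by a state with the same marginal spectra preserves all dependencies. So a definable class of pure states is spectral. ∎

**Example 3** (Theorem 2 needs faithfulness). The pure three-qubit states
$$\tfrac1{\sqrt3}\big(|100\rangle+|010\rangle+|001\rangle\big)\quad\text{and}\quad\sqrt{\tfrac23}\,|000\rangle+\sqrt{\tfrac13}\,|111\rangle$$
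have the same marginal spectra but are not locally equivalent [20]. The tensor powers of the first form an enumerable, multiplicative class that is closed under conjugation. By Theorem 3, this class is not definable.

### 4.3 Worst-case size functions

Let $F$ map the positive integers to the positive integers and $\infty$. It is *lower semicomputable* if the pairs $(N,M)$ of positive integers with $M\le F(N)$ can be recursively enumerated. It is *supermultiplicative* if $F(MN)\ge F(M)F(N)$, and *superadditive* if $F(M+N)\ge F(M)+F(N)$.

For an enumerable class $\mathcal C$ of laws of $(X,Y)$, let $\mathcal F$ be the set of dependencies from Section 4.1 that forces the registers $X,Y$ to have a law in $\langle\mathcal C\rangle$. Let $u$ list all variables of $\mathcal F$, and let $E$ be a new variable. Continuing Example 1, define
$$Q(\mathcal C)=R_0(Y)\leftarrow R_1(X)\wedge R_2(u,E).$$
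Any state satisfying $\mathcal F$ can be purified into $E$, which gives the second atom rank one. Hence $F_Q$ and $g_\alpha$ are suprema over laws in $\langle\mathcal C\rangle$, with only $X$ constrained. The query satisfies head absorption, since $Y$ occurs in $R_2$, and its classical worst-case size is at most $N$.

We also need a variant $Q^*(\mathcal C)$. Add a new variable $Z$ to the conditioning set of every statement in the CI system for $\langle\mathcal C\rangle$. Add variables $X^*\equiv ZX$ and $Y^*\equiv ZY$, and use them in place of $X$ and $Y$ in the first atom and the head. All conditioning sets are now nonempty, so Lemmas 9 and 10(1) produce only nonempty left sides. The possible laws are those in which $(X,Y)$ has a law in $\langle\mathcal C\rangle$ given each value of $Z$.

**Theorem 4.** *A function $F$ is the size function of a query if and only if it is nondecreasing, supermultiplicative and lower semicomputable. It is the size function of a query whose dependencies all have nonempty left sides if and only if it is also superadditive.*

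*Proof.* A size function is clearly nondecreasing. Tensor products give supermultiplicativity, and (K1) gives lower semicomputability. Now mix two states whose local supports are orthogonal at every variable. For each nonempty set of variables, the spectrum of the mixture is the weighted union of the two spectra. So dependencies with nonempty left sides are preserved and ranks add, which gives superadditivity.

Conversely, write $|X|$ for the number of values of $X$, and let $\mathcal C$ consist of the laws with $|Y|\le F(|X|)$. This class is enumerable and multiplicative. The size function of $Q(\mathcal C)$ at $N$ is $\max_{M\le N}F(M)=F(N)$.

Suppose $F$ is also superadditive. In $Q^*(\mathcal C)$, let $X_z,Y_z$ denote the variables conditioned on $Z=z$. Then
$$|Y^*|=\sum_z|Y_z|\le\sum_zF(|X_z|)\le F(|X^*|).$$
A constant $Z$ realizes every law in $\mathcal C$, so the size function is again $F$. ∎

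**Example 4.** The functions $2^{N-1}$ and $N!$ satisfy all four conditions. So does $N^{\mathrm{BB}(N)}$, where $\mathrm{BB}(N)$ is the longest running time of a halting $N$-state Turing machine on blank input. Each is therefore the exact size function of a fixed query with two atoms and nonempty left sides.

### 4.4 The Rényi program

A number $c\in[0,\infty]$ is *lower semicomputable* if the rationals below it can be recursively enumerated.

**Theorem 5.**

1. *For every lower semicomputable $c\in[0,\infty]$, there is a query with $g_\alpha(Q)=c$ for all $\alpha\in(0,\infty)$.*
2. *If all left sides are nonempty and $0<\alpha<1$, then $g_\alpha(Q)\le1$ or $g_\alpha(Q)=\infty$.*
3. *It is undecidable which alternative in (2) holds, even for two-atom queries that satisfy head absorption. Implication between dependencies with nonempty left sides is also undecidable.*

*Proof.* (1) Let $\mathcal C$ consist of the laws in which $X$ and $Y$ are tuples of $i\ge1$ and $j\geq 0$ independent copies of one arbitrary variable, where $j=0$ or $j/i<c$. This class is enumerable. For finite $c$, additivity gives $H_\alpha(Y)\le cH_\alpha(X)$ on $\langle\mathcal C\rangle$. Choosing the underlying variable to have entropy $1/i$ gives the feasible value $j/i$. So $g_\alpha(Q(\mathcal C))=c$.

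(2) We use the dilution argument of [1]. Put $B=b^{1-\alpha}>1$. Suppose a feasible state $\rho$ has objective value above one. Then $\operatorname{Tr}\rho_{u_j}^\alpha\le B$ for the body atoms, and $B'=\operatorname{Tr}\rho_{u_0}^\alpha>B$.

Mix $\rho^{\otimes n}$, with weight $\varepsilon$, and a locally orthogonal trivial state, where $\varepsilon^\alpha=(B-1)B^{-n}$. The dependencies still hold. The power sum of each body atom is at most $1+(B-1)=B$, so the mixture is feasible. The power sum of the head is at least $(B-1)(B'/B)^n$, which tends to infinity.

(3) Given a Turing machine, let $\mathcal C$ consist of the laws with $X\to Y$, together with all laws if the machine halts. This class is multiplicative, and we can compute an algorithm that enumerates it. So we can compute $Q^*(\mathcal C)$.

If the machine does not halt, every feasible state has $X^*\to Y^*$. Then $X^*\Rightarrow Y^*$ is implied, and $H_\alpha(Y^*)\le H_\alpha(X^*)\le1$. If it halts, $X^*$ can be constant while $Y^*$ is arbitrary. Then the implication fails and $g_\alpha=\infty$. ∎

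## 5 Discussion

On classical states, a dependency only says that one column determines another. The extra strength on general states comes from Lemma 10. Two entangled variables can each have a large spectrum while their union is pure, and this lets dependencies express independence. The restriction to classical states in [1] is therefore necessary for head absorption to control the program, if dependencies are read as in Definition 1.

Our results have several limits. They concern exact equality of spectra, with no bound on the dimensions of the hidden variables, and we prove no robustness to error. They do not cover the weaker constraint that equates only one Rényi entropy of two marginals. The queries in Section 4.3 have one very wide atom that contains a purifying variable. We have not tried to minimize its arity.

Theorem 2 determines the definable classes of faithful states, and Theorem 3 does so for pure states and for spectral classes. We leave open the classification of arbitrary classes that contain states of intermediate rank. Example 3 shows that it must involve closure conditions beyond those in Lemma 1.

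## 6 Conclusion

We have determined what quantum functional dependencies with hidden variables can express about faithful states, pure states and marginal spectra. For faithful states, the only obstacles are enumerability and the symmetries under local isometries, tensor products and complex conjugation. We have also characterized the worst-case size functions of conjunctive queries under these dependencies. They range from polynomials to finite functions that no computable function bounds.
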